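# A Short Proof of Linear Speedup for EFSkip in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

EFSkip (Bao et al. 2025) is an error feedback method that spends $s$ compressed communication rounds on each minibatch gradient. Its main theorem concerns $n$ clients and a server, a contractive compressor, smooth nonconvex losses whose average is bounded below, and independent unbiased stochastic gradients of variance at most $\sigma^2$. It states that an $\epsilon$-stationary point is found in $O(s/\epsilon^2)$ rounds with $O(\frac{\sigma^2}{n\epsilon^4}+\frac1{\epsilon^2})$ gradients per client, with no similarity assumption on the data. We give a short, self-contained proof with the original stepsize, minibatch size and skipsize. It replaces the error recursion and Lyapunov function of EF21-type analyses by the triangle inequality for one norm of the whole run. The hidden constants depend on the smoothness constant, the initial function gap and the initial compression error. Reweighting the norm proves the companion theorem under the Polyak–Łojasiewicz (PL) condition. We do not treat the decentralized variant.

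## 1 Introduction

In federated learning, $n$ clients train a common model while keeping their data local (McMahan et al. 2017). The task is to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)].\tag{1}$$

The losses $f_i$ may be nonconvex and the distributions $\mathcal D_i$ may be unrelated. We study the *distributed* setting, in which every client communicates with a server.

### 1.1 Communication compression and error feedback

Clients can save communication by compressing their messages. With a biased compressor such as top-$k$, however, compressing gradients directly can cause divergence (Beznosikov et al. 2020). Error feedback (Seide et al. 2014) corrects for the information that compression discards.

**EF21.** In the version of Richtárik, Sokolov, and Fatkhullin (2021), client $i$ and the server share an estimate $g_i$ of the local gradient. Given a new gradient $v_i$, the client sends $\mathcal C(v_i-g_i)$, and both sides add this message to $g_i$.

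**EFSkip.** Bao et al. (2025) repeat this correction $s$ times for the same $v_i$ before the model moves. The mean squared residual then decays geometrically in $s$, as in the multi-round compression of Huang et al. (2022).

### 1.2 Data heterogeneity and linear speedup

A method has *linear speedup* if the leading term of its per-client gradient complexity is proportional to $1/n$. Huang et al. (2022) obtain this when the local gradients have bounded dissimilarity. The analysis of stochastic EF21 needs no such assumption but gives no speedup (Fatkhullin et al. 2021). Momentum (Fatkhullin, Tyurin, and Richtárik 2023) and error control (Gao, Islamov, and Stich 2024) achieve both properties. Theorem 1 of Bao et al. (2025) states that EFSkip does so as well, with $s$ logarithmic in $n$.

## 2 Contributions

We reprove the two distributed theorems of Bao et al. (2025), their Theorems 1 and 3. The algorithm and the rates are theirs, and our contribution is the proof.

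**Nonconvex problems.** Under smoothness and bounded variance (Assumptions 1 and 2), with their stepsize $\eta$ and skipsize $s$, we show that $K$ model updates with minibatch size $b$ give

$$\mathbb E\|\nabla f(\widehat x)\|^2\le\frac{2\Delta_0}{\eta K}+\frac{35G_0}{K}+\frac{18\sigma^2}{nb}.$$

Here $\widehat x$ is a uniformly random iterate, $\Delta_0$ is the initial function gap, and $G_0$ is the initial compression error. The complexity bounds follow by substitution.

**PL problems.** Under the additional PL condition, the same argument with geometric weights gives their faster rate (Theorem 2 below).

### 2.1 Our proof vs. the previous EF21 analysis

The proceedings version of Bao et al. (2025) states its theorems without proofs. The simplest route we know in the literature is the EF21 argument, written compactly by Szlendak, Tyurin, and Richtárik (2021, Appendix E). Already for exact gradients and $s=1$, it has four stages:

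1. Apply Young's inequality with a free parameter $\tau$ to the mean squared error $G_k$, obtaining
$$G_{k+1}\le(1-\delta)\big[(1+\tau)G_k+(1+\tau^{-1})L^2\,\mathbb E\|x_{k+1}-x_k\|^2\big].$$
2. Optimize $\tau$.
3. Find a weight $c$ for which $f(x_k)-f^*+cG_k$ decreases in expectation.
4. Solve a quadratic inequality for the stepsize.

Stochastic gradients add noise terms to each stage. Moreover, the error $\frac1n\sum_i\|g_i-\nabla f_i\|^2$ tracked by that argument contains the full variance $\sigma^2/b$ even without compression. Linear speedup therefore needs a further decomposition.

We instead take one root mean square over clients, time and randomness. A shift in time changes this norm only by a boundary term. The compression error thus appears on both sides of a single linear inequality, (6) below, which we solve. No recursion or potential function is needed, and we square only once, with fixed numerical weights.

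**Origins of the ideas.** Bounding a whole sequence by a fraction of its own norm is the small-gain argument of control theory (Zames 1966). Xu et al. (2015) and Nedić, Olshevsky, and Shi (2017) used such arguments for gradient tracking, the latter with geometric weights. Khirirat et al. (2024) use unsquared errors for normalized EF21, inside a Lyapunov function. Separating compression error from averaged sampling noise is standard; see Fatkhullin, Tyurin, and Richtárik (2023). The descent inequality (9) is Lemma 2 of Li et al. (2021), and we rederive it.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Throughout, $f^*:=\inf f>-\infty$.

**Definition 1 (Compressor).** *A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a compressor with parameter $\delta\in(0,1]$ if*

$$\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2\qquad\text{for all }x.$$

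Each call uses fresh randomness, so this inequality holds conditionally on the past. For example, top-$k$ keeps the $k$ entries of largest magnitude and has $\delta=k/d$.

## 4 EFSkip in the Distributed Setting

### 4.1 The EFSkip-SGD algorithm

We index the method by model updates. Let $v_{i,k}$ be the average of $b$ fresh stochastic gradients of $f_i$ at $x_k$. A bar denotes the average over clients.

> **Algorithm 1: EFSkip-SGD** (Bao et al. 2025)
>
> **Input:** initial point $x_0$, stepsize $\eta$, minibatch size $b$, skipsize $s$.
>
> Each client sends $g_{i,0}=\mathcal C(v_{i,0})$. Then, for $k=0,\dots,K-1$:
>
> 1. The server broadcasts $x_{k+1}=x_k-\eta\bar g_k$.
> 2. Client $i$ computes $v_{i,k+1}$ and sets $y_i=g_{i,k}$.
> 3. In each of $s$ rounds, client $i$ sends $\mathcal C(v_{i,k+1}-y_i)$, and both sides add this message to $y_i$.
> 4. Both sides set $g_{i,k+1}=y_i$.

In the original indexing by rounds, $T=Ks$, $x_k=x^{(k-1)s+1}$ and $g_{i,k}=g_i^{ks}$. After round $t\in\{ks,\dots,ks+s-1\}$, our $y_i$ equals their $g_i^{ks}+c_i^t$.

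### 4.2 Theoretical results

**Assumption 1 (Smoothness).** *For all $x,y\in\mathbb R^d$,*

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

This holds when every $f_i$ is $L$-smooth, and it implies that $f$ is $L$-smooth.

**Assumption 2 (Stochastic gradients).** *Samples are drawn independently of each other and of the past. For all $i$ and $x$,*

$$\mathbb E\,\nabla f_i(x;\xi_i)=\nabla f_i(x),\qquad\mathbb E\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2.$$

Define the initial function gap and the initial compression error by

$$\Delta_0:=f(x_0)-f^*,\qquad G_0:=\frac1n\sum_{i=1}^n\mathbb E\|g_{i,0}-v_{i,0}\|^2.$$

The original statement does not specify the output rule. We follow EF21 and draw $\widehat x$ uniformly from $x_0,\dots,x_{K-1}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*

$$0<\eta\le\frac1{(1+\sqrt{4/n})L},\qquad(1-\delta)^s\le\frac1{n+2}.$$

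*Then, for all integers $b,K\ge1$,*

$$\mathbb E\|\nabla f(\widehat x)\|^2\le\frac{2\Delta_0}{\eta K}+\frac{35G_0}{K}+\frac{18\sigma^2}{nb}.\tag{2}$$

*In particular, let $0<\epsilon\le1$ and round*

$$b=\frac{20\sigma^2}{n\epsilon^2},\qquad s=\log_{\frac1{1-\delta}}(n+2),\qquad K=\frac{20\Delta_0/\eta+350G_0}{\epsilon^2}$$

*up to positive integers, with $s=1$ if $\delta=1$. Then $\mathbb E\|\nabla f(\widehat x)\|^2\le\epsilon^2$, at the following cost.*

*i) Communication complexity, with one compressed message per client per round:*

$$\#\mathrm{rounds}=sK+1=O\Big(\frac s{\epsilon^2}\Big).$$

*ii) Computation complexity per client:*

$$\#\mathrm{gradients}=b(K+1)=O\Big(\frac{\sigma^2}{n\epsilon^4}+\frac1{\epsilon^2}\Big).$$

*The hidden constants depend only on upper bounds for $\Delta_0/\eta$ and $G_0$. The largest admissible stepsize has $1/\eta\le3L$.*

### 4.3 Proof of Theorem 1

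Split each estimate into the true gradient, the sampling noise and the compression error:

$$g=h+z+e,\qquad h_{i,k}:=\nabla f_i(x_k),\quad z:=v-h,\quad e:=g-v.$$

For a random array $u=(u_{i,k})$, define the shift $u^+_{i,k}:=u_{i,k+1}$ and

$$\|u\|_K^2:=\frac1K\sum_{k=0}^{K-1}\frac1n\sum_{i=1}^n\mathbb E\|u_{i,k}\|^2.$$

This is the $L^2$ norm of $u$ at a random client and a random time, so it satisfies the triangle inequality. We regard $\bar u$ as an array constant in $i$. Then $\|\bar u\|_K\le\|u\|_K$ by convexity, and $\|\bar h\|_K^2=\mathbb E\|\nabla f(\widehat x)\|^2$. By induction on $k$, the hypotheses give $x_k$, $v_{i,k}$ and $g_{i,k}$ finite second moments, so all norms below are finite.

**Step 1: the hypotheses in this norm.** Put $q:=(1-\delta)^{s/2}$ and $\nu:=\sigma/\sqrt b$. Each of the $s$ rounds multiplies $\mathbb E\|v_{i,k+1}-y_i\|^2$ by at most $1-\delta$, so

$$\|e^+\|_K\le q\,\|v^+-g\|_K.\tag{3}$$

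Since $x_{k+1}-x_k=-\eta\bar g_k$, Assumption 1 gives

$$\|h^+-h\|_K\le\eta L\|\bar g\|_K.\tag{4}$$

Given the past, $z_{1,k},\dots,z_{n,k}$ are independent and centered, with second moments at most $\nu^2$. Distinct entries of $z$ are therefore orthogonal in $L^2$, and

$$\|z^+-z\|_K\le\sqrt2\,\nu,\qquad\|\bar z\|_K\le\nu/\sqrt n.\tag{5}$$

**Step 2: the triangle inequality.** Shifting loses only the term at time $0$, so $\|e\|_K^2\le G_0/K+\|e^+\|_K^2$. Also

$$v^+-g=(h^+-h)+(z^+-z)-e.$$

Hence (3)–(5) give

$$\boxed{\;\|e\|_K\le\sqrt{G_0/K}+q\big(\eta L\|\bar g\|_K+\sqrt2\,\nu+\|e\|_K\big).\;}\tag{6}$$

We have $1/q\ge\sqrt{n+2}\ge1+\sqrt{n/2}$ whenever $q>0$. So in all cases $\frac q{1-q}\le\sqrt{2/n}$ and $\frac1{1-q}\le1+\sqrt2$. Solving (6) for $\|e\|_K$ and using $\bar g-\bar h=\bar e+\bar z$, we get

$$\|\bar g-\bar h\|_K\le\|e\|_K+\frac\nu{\sqrt n}\le\sqrt{\frac2n}\,\eta L\|\bar g\|_K+\frac{3\nu}{\sqrt n}+(1+\sqrt2)\sqrt{\frac{G_0}K}.\tag{7}$$

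Square this with the Cauchy–Schwarz inequality $(A+B+C)^2\le3A^2+2B^2+6C^2$, valid because $\frac13+\frac12+\frac16=1$. The stepsize condition gives $\eta L/\sqrt n\le\frac1{\sqrt n+2}\le\frac13$, and therefore $\frac6n\eta^2L^2\le\frac{2\eta L}{\sqrt n}\le1-\eta L$. Since $6(1+\sqrt2)^2<35$, we obtain

$$\|\bar g-\bar h\|_K^2-(1-\eta L)\|\bar g\|_K^2\le\frac{18\nu^2}n+\frac{35G_0}K.\tag{8}$$

**Step 3: descent.** Smoothness of $f$ gives

$$f(x_{k+1})\le f(x_k)-\eta\langle\bar h_k,\bar g_k\rangle+\tfrac12L\eta^2\|\bar g_k\|^2.$$

Substituting $2\langle\bar h_k,\bar g_k\rangle=\|\bar h_k\|^2+\|\bar g_k\|^2-\|\bar g_k-\bar h_k\|^2$ yields

$$\|\bar h_k\|^2\le\frac2\eta\big(f(x_k)-f(x_{k+1})\big)+\|\bar g_k-\bar h_k\|^2-(1-\eta L)\|\bar g_k\|^2.\tag{9}$$

Take expectations and average over $k<K$. The function values telescope to at most $2\Delta_0/(\eta K)$, and (8) bounds the rest. This proves (2).

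With the stated $b$ and $K$, the last term of (2) is at most $0.9\epsilon^2$ and the other two sum to at most $0.1\epsilon^2$. Finally, $K+1=O(1/\epsilon^2)$ and $b\le1+20\sigma^2/(n\epsilon^2)$ give i) and ii). ∎

### 4.4 The initial compression error

The bounds of Bao et al. (2025) do not display their dependence on $L$ or on the initialization. Like the original EF21 bound, ours includes the initial error. By Definition 1,

$$G_0\le\frac1n\sum_{i=1}^n\|\nabla f_i(x_0)\|^2+\frac{\sigma^2}b.$$

Thus $G_0$ involves gradients only at $x_0$, and it is bounded uniformly in $\epsilon$, $\delta$ and $b$. Its noise part adds at most $350\sigma^2/\epsilon^2$ gradients per client, so it does not affect the $\epsilon^{-4}$ term.

The dependence on $G_0$ cannot be removed for the random output $\widehat x$, as a variant of the example of Beznosikov et al. (2020) shows. Take $n=d=3$, exact gradients, the top-1 compressor, $x_0=\mathbf 1$ (the all-ones vector), and

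$$f_i(x)=\tfrac12\|x\|^2+M\big(x^{(1)}+x^{(2)}+x^{(3)}-3x^{(i)}\big),\qquad M>2,$$

where $x^{(j)}$ is the $j$-th coordinate. Then $f(x)=\frac12\|x\|^2$, so $L=1$ and $\Delta_0=3/2$ for every $M$. On the other hand,

$$G_0=2(M+1)^2,\qquad x_1=\Big(1+\frac{\eta(2M-1)}3\Big)\mathbf 1.$$

Hence $\mathbb E\|\nabla f(\widehat x)\|^2\ge\|x_1\|^2/K\ge\eta^2G_0/(6K)$ for every $K\ge2$, which is unbounded as $M\to\infty$.

## 5 Faster Convergence Under the PL Condition

**Assumption 3 (PL condition).** *There is $\mu>0$ such that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.*

Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$, so $\mu\le L$ unless $f$ is constant. We exclude that trivial case.

**Theorem 2.** *Let Assumptions 1–3 hold, and let*

$$0<\eta\le\min\Big\{\frac1{(1+\sqrt{4/n})L},\frac1{2\mu}\Big\},\qquad(1-\delta)^s\le\frac1{2n+4}.$$

*Then, for all integers $b,K\ge1$,*

$$\mathbb E[f(x_K)-f^*]\le(1-\eta\mu)^K(\Delta_0+35\eta G_0)+\frac{9\sigma^2}{\mu nb}.\tag{10}$$

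*In particular, let $0<\epsilon\le1/2$, take the largest admissible $\eta$, and round $b=\frac{12\sigma^2}{n\mu\epsilon}$ and $s=\log_{\frac1{1-\delta}}(2n+4)$ up to positive integers, with $s=1$ if $\delta=1$. Then $\mathbb E[f(x_K)-f^*]\le\epsilon$ is reached at the following cost.*

*i) Communication complexity:*

$$\#\mathrm{rounds}=O\Big(\frac s\mu\log\frac1\epsilon\Big).$$

*ii) Computation complexity per client:*

$$\#\mathrm{gradients}=O\Big(\Big(\frac{\sigma^2}{n\mu^2\epsilon}+\frac1\mu\Big)\log\frac1\epsilon\Big).$$

*The hidden constants depend only on $L$ and on upper bounds for $\Delta_0$ and $G_0$.*

*Proof.* Put $\lambda:=1-\eta\mu\in[\frac12,1)$ and $W:=\sum_{j<K}\lambda^j\le1/(\eta\mu)$. In the definition of $\|\cdot\|_K$, replace the weights $1/K$ by $p_k:=\lambda^{K-1-k}/W$, which also sum to one.

Inequalities (3)–(5) were proved for each time $k$, so they remain valid. Since $p_{k+1}=p_k/\lambda$, the shift inequality becomes

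$$\|e\|_K^2\le p_0G_0+\lambda^{-1}\|e^+\|_K^2.$$

Thus (6) holds with $p_0G_0$ in place of $G_0/K$, and with $q/\sqrt\lambda\le1/\sqrt{n+2}$ in place of $q$. The rest of Step 2 is unchanged, so (8) holds with $p_0G_0$ in place of $G_0/K$.

By (9) and Assumption 3,

$$f(x_{k+1})-f^*\le\lambda\big(f(x_k)-f^*\big)+\frac\eta2\Big(\|\bar g_k-\bar h_k\|^2-(1-\eta L)\|\bar g_k\|^2\Big).$$

Multiply by $\lambda^{K-1-k}$, sum over $k<K$, take expectations, and apply the weighted form of (8):

$$\mathbb E[f(x_K)-f^*]\le\lambda^K\Delta_0+\frac{\eta W}2\Big(\frac{18\nu^2}n+35p_0G_0\Big).$$

Now $\eta W\le1/\mu$ and $Wp_0=\lambda^{K-1}\le2\lambda^K$ give (10).

With the stated $b$, the last term of (10) is at most $3\epsilon/4$. The first is at most $\epsilon/4$ once

$$K\ge\frac1{\eta\mu}\log\frac{4(\Delta_0+35\eta G_0)}\epsilon.$$

The largest admissible stepsize satisfies $L\le1/\eta\le3L$. Counting $sK+1$ rounds and $b(K+1)$ gradients gives i) and ii). ∎
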